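# REGULARIZATION WITHOUT SLATER'S CONDITION: FAITHFULLY CONVEX CONSTRAINTS AND THE LINEARIZATION METHOD OF THE FOURTH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** For solvable convex programs in $\mathbb R^n$ with Lipschitz gradients, a polyhedral base set and inexact data, we give an a posteriori parameter rule for the regularized continuous linearization method of the fourth order. It recovers the normal solution whenever every constraint function that vanishes on the whole feasible set is faithfully convex. For $n\ge2$ and classes of constraints closed under affine substitutions, affine terms and positive series, faithful convexity is also necessary for the existence of any regularizing operator. Finite dimension, polyhedrality and the a posteriori choice cannot be dropped.

**Keywords:** Continuous linearization method, regularizing operator, Slater's condition, faithfully convex function.

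## 1. INTRODUCTION

We study the convex program

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\}.\tag{1}$$

The following assumptions hold throughout. The set $U_0$ is closed and convex in a real Hilbert space $H$. The functions $J,g_i$ are convex and differentiable on $H$, and their gradients have a Lipschitz constant $L$. The solution set $U_*$ is nonempty. We write $J_*$ for the optimal value and $u_*$ for the normal solution, the point of $U_*$ of least norm.

The set $U_0$ is known exactly. The functions are available through continuous approximations satisfying, for $u\in H$,

$$\begin{gathered}|g_{i\delta}(u)-g_i(u)|\le\delta(1+\|u\|^2),\\ \max\{\|J'_\delta(u)-J'(u)\|,\ \|g'_{i\delta}(u)-g_i'(u)\|\}\le\delta(1+\|u\|).\end{gathered}\tag{2}$$

An operator $R_\delta$ which assigns a point of $H$ to these data is *regularizing* on a class of problems if, for each problem of the class, its values tend to $u_*$ as $\delta\to0$, uniformly over the approximations (2).

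Vasiljev, Nedić and Jaćimović [10] obtained such an operator from the equation

$$\beta_4u^{iv}+\beta_3u'''+\beta_2u''+u'+u=P_{U(u)}\big[u-\gamma(J'_\delta(u)+\alpha u)\big],\tag{3}$$

where $P$ is the metric projection and

$$U(u)=\{z\in U_0:\ g_{i\delta}(u)+\langle g'_{i\delta}(u),z-u\rangle\le\theta(1+\|u\|^2),\ i=1,\dots,m\}.\tag{4}$$

Their proof uses Slater's condition to bound the Kuhn–Tucker multipliers. However, the term with $\theta$ keeps (4) nonempty without that condition when $\delta/\theta$ is small. This suggests a question: *for which constraints can Slater's condition be abandoned, by this method or by any other?*

A convex function is *faithfully convex* [7] if it is affine on the whole line through any nondegenerate segment on which it is affine. Strictly convex functions and real analytic convex functions have this property. Put

$$I^==\{i:\ g_i(u)=0\ \text{ for all } u\in U\}.$$

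Slater's condition means that $I^==\emptyset$. We replace it by the condition

$$g_i\ \text{ is faithfully convex for every } i\in I^=.\tag{5}$$

For $H=\mathbb R^n$ and polyhedral $U_0$, we construct from (3), (4) a single operator which is regularizing under (5) (Theorem 2). It needs no knowledge of $I^=$ or of any error bound. For $n\ge2$, the faithfully convex functions form the largest class of constraints with the closure property (21) below for which regularization is possible (Theorem 3).

The classical theory, see [9], works with a saddle point of the Lagrange function or with a power bound for the effect of infeasibility on $J$. Sumin [8] dispenses with multipliers for strongly convex objectives. Error bounds without Slater's condition are known for quadratic systems [12] and in greater generality [5], [14]. They are expressed through the exact constraints, and under (5) they can be worse than every power. Our main step is to estimate the error of the feasible set, from both sides, using only the inexact data.

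That step builds on the reduction of exactly given constraints due to Abrams and Kerzner [1] and Wolkowicz [13]. Its square root threshold is borrowed from the identification of active constraints [3]. The energy identity of Section 2 comes from [10]. The counterexamples use the idea of Vinokurov [11] that a regularizable map must belong to the first Baire class.

## 2. THE CONDITIONS FOR CONVERGENCE WITHOUT MULTIPLIERS

In this section $\alpha,\gamma,\theta,\delta$ and the approximations may depend on $t$. A solution of (3) has locally absolutely continuous $u'''$ and satisfies the equation almost everywhere. For $\varepsilon\ge0$ and $\alpha>0$ put

$$B(\varepsilon)=\{z\in U_0:\ \|z-u_*\|\le1,\ g_i(z)\le\varepsilon,\ i=1,\dots,m\},$$

$$\omega(\varepsilon)=\sup_{z\in B(\varepsilon)}(J_*-J(z)),\qquad \rho(\alpha,\varepsilon)=\sup_{z\in B(\varepsilon)}\Big(\frac{J_*-J(z)}{\alpha}-\langle u_*,z-u_*\rangle\Big).$$

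Both quantities are finite, nonnegative and nondecreasing in $\varepsilon$. Moreover,

$$\rho(\alpha_k,\varepsilon_k)\to0\quad\text{if}\quad \alpha_k+\varepsilon_k+\omega(\varepsilon_k)/\alpha_k\to0.\tag{6}$$

Indeed, choose $z_k\in B(\varepsilon_k)$ at which the expression defining $\rho$ is at least $\rho(\alpha_k,\varepsilon_k)/2$. Then $J(z_k)\le J_*+\alpha_k\|u_*\|$, so every weak cluster point $z$ of $(z_k)$ lies in $U_*$ and satisfies $\langle u_*,z-u_*\rangle\ge0$. Now (6) follows from

$$\tfrac12\rho(\alpha_k,\varepsilon_k)\le\omega(\varepsilon_k)/\alpha_k-\langle u_*,z_k-u_*\rangle.$$

**Theorem 1.** *Suppose that*

*1) the functions $\alpha,\gamma,\theta>0$ and $\delta\ge0$ are continuous, and (2) holds for each $t$;*

*2) $\beta_2,\beta_3,\beta_4$ are positive constants such that*

$$\beta_2<1,\qquad \beta_2^2+\beta_4>2\beta_3,\qquad \beta_3^2>2\beta_2\beta_4,\qquad \beta_2\beta_3>\beta_4.\tag{7}$$

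*Put*

$$\mu=\rho(\alpha,\theta+\alpha\gamma)+\frac\delta\alpha,\qquad E=\|u-u_*\|^2+\sum_{k=1}^3\|u^{(k)}\|^2.$$

*Then there are $\kappa,c,C>0$, depending only on $L$, $\|u_*\|$ and the $\beta_k$, with the following property. If $\alpha+\gamma+\theta+\delta/\theta+\mu\le\kappa$ on $[t_0,t_1]$, every solution of (3), (4) on this interval satisfies*

$$E(t_1)\le CE(t_0)\exp\Big(-c\int_{t_0}^{t_1}\alpha\gamma\,dt\Big)+C\sup_{[t_0,t_1]}\mu.\tag{8}$$

*In particular, if*

$$\lim_{t\to\infty}\Big(\alpha+\gamma+\theta+\frac\delta\theta+\frac{\delta+\omega(\theta+\alpha\gamma)}{\alpha}\Big)=0,\qquad\int_0^\infty\alpha\gamma\,dt=\infty,\tag{9}$$

*then $\|u(t)-u_*\|+\sum_{k=1}^4\|u^{(k)}(t)\|\to0$ for every solution defined on a half-line.*

The inequalities (7) follow from those imposed on the limiting coefficients in [10]. They hold, for example, for $(\beta_2,\beta_3,\beta_4)=(1/2,\,1/10,\,1/200)$.

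**Proof.** The letters $c,C$ denote positive constants which may change from line to line. Put

$$v=u+\beta_2u'+\beta_3u''+\beta_4u''',\qquad d=v',\qquad y=u+d.$$

Thus $y$ is the projection in (3). Modulo derivatives of quadratic forms in $u',u'',u'''$, we have

$$\langle u',u'''\rangle\equiv-\|u''\|^2,\qquad\langle u'',u^{iv}\rangle\equiv-\|u'''\|^2,$$

while $\langle u',u^{iv}\rangle\equiv0$ and $\langle u^{(k)},u^{(k+1)}\rangle\equiv0$ for $k=1,2,3$. Expanding gives

$$\langle d,d+u-v\rangle=K'+W,\tag{10}$$

where $K=\sum_{j,k=1}^3K_{jk}\langle u^{(j)},u^{(k)}\rangle$ has a constant symmetric matrix and

$$W=(1-\beta_2)\|u'\|^2+(\beta_2^2+\beta_4-2\beta_3)\|u''\|^2+(\beta_3^2-2\beta_2\beta_4)\|u'''\|^2+\beta_4^2\|u^{iv}\|^2.$$

The matrix $(K_{jk})$ is positive definite. To see this, apply (10) to scalar solutions of $d=0$. By (7), the polynomial $\beta_4s^3+\beta_3s^2+\beta_2s+1$ is Hurwitz, so all derivatives of these solutions decay exponentially. Hence $K(0)=\int_0^\infty W\,dt>0$ unless $u'(0)=u''(0)=u'''(0)=0$.

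For a fixed point $z$ let $V=\frac12\|v-z\|^2+K$. This form is equivalent to $\|u-z\|^2+\sum_{k=1}^3\|u^{(k)}\|^2$. By (7),

$$\|d\|^2\le CW,\qquad V\le C(\|y-z\|^2+W).\tag{11}$$

If $z\in U(u)$, then (10) and the variational inequality for the projection give

$$V'+W=\langle d,y-z\rangle\le-\gamma\langle J'_\delta(u)+\alpha u,\ y-z\rangle.\tag{12}$$

By convexity and (2),

$$g_{i\delta}(u)+\langle g'_{i\delta}(u),u_*-u\rangle\le(3+2\|u_*\|)\,\delta\,(1+\|u\|^2)<\theta(1+\|u\|^2)\tag{13}$$

if $\kappa$ is small. We may therefore take $z=u_*$. Put $h=y-u_*$, so that $u=u_*+h-d$ and $1+\|u\|^2\le C(1+\|h\|^2+W)$. Convexity, the Lipschitz condition and (2) yield

$$\begin{aligned}\langle J'(u),h\rangle&\ge J(y)-J_*-\tfrac L2\|d\|^2,\\ |\langle J'_\delta(u)-J'(u),h\rangle|&\le C\delta(1+\|h\|^2+W),\\ \langle u,h\rangle&\ge\langle u_*,h\rangle+\tfrac12\|h\|^2-\tfrac12\|d\|^2.\end{aligned}\tag{14}$$

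Since $y\in U(u)$ and $\delta\le\theta\le1$, we also have

$$\begin{aligned}g_i(y)&\le(\theta+\delta)(1+\|u\|^2)+\delta(1+\|u\|)\|d\|+\tfrac L2\|d\|^2\\&\le C\theta(1+\|h\|^2)+CW.\end{aligned}\tag{15}$$

The next estimate takes the place of the multipliers. Let $\varepsilon=\theta+\alpha\gamma$, $\rho=\rho(\alpha,\varepsilon)$ and

$$\tau=\max\{1,\ \|h\|,\ \max_i g_i(y)/\varepsilon\}.$$

By convexity $u_*+h/\tau\in B(\varepsilon)$. By (15), $\tau\le C(1+\|h\|^2)+CW/(\alpha\gamma)$. The convex function $F(z)=J(z)-J_*+\alpha\langle u_*,z-u_*\rangle$ vanishes at $u_*$. Therefore

$$\gamma F(y)\ge\gamma\tau F(u_*+h/\tau)\ge-\tau\alpha\gamma\rho\ge-C\alpha\gamma\rho(1+\|h\|^2)-C\rho W.$$

Inserting this and (14) into (12), we obtain

$$V'\le-\big(1-C(\gamma+\rho)\big)W-\tfrac12\alpha\gamma\|h\|^2+C\alpha\gamma\mu(1+\|h\|^2).$$

For small $\kappa$, (11) now gives $V'\le-c\alpha\gamma V+C\alpha\gamma\mu$, which proves (8).

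Under (9), relation (6) gives $\mu\to0$. Letting first $t_1$ and then $t_0$ tend to infinity in (8), we get $E\to0$. Since $u_*\in U(u)$ for large $t$,

$$\|y-u_*\|\le\|u-u_*\|+\gamma\|J'_\delta(u)+\alpha u\|.\tag{16}$$

Thus $y\to u_*$, and $u^{iv}\to0$ by (3). ∎

## 3. THE PARAMETER RULE AND THE STOPPING CRITERION

Condition (9) involves the unknown function $\omega$. We now choose the parameters from the data alone. Let $H=\mathbb R^n$, and let $\delta>0$ and the approximations be independent of $t$. Put $\varepsilon=\sqrt\delta$ and

$$U_\delta=\{z\in U_0:\ g_{i\delta}(z)\le2\varepsilon,\ i=1,\dots,m\},$$

$$X=\Big\{z\in U_\delta:\ \|z\|\le1+\min_{x\in U_\delta}\|x\|\Big\}.$$

For each constraint compute the two nonnegative numbers

$$s_i=\max_{z\in X}|g_{i\delta}(z)|,\qquad w_i=\max_{\|v\|\le1,\ z,z'\in X}\langle g'_{i\delta}(v)-g'_{i\delta}(0),\ z-z'\rangle.$$

The number $w_i$ measures the width of $X$ in the directions along which $g_i$ is not affine. For a set of indices $I$ let $\sigma(I)=\varepsilon+\sum_{i\in I}w_i$, and define

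$$I_0=\emptyset,\qquad I_{j+1}=\{i:\ s_i\le\sqrt{\sigma(I_j)}\},\quad j=0,\dots,m-1.$$

By induction, $I_j\subset I_{j+1}$. Finally, take the constant parameters and stopping moment

$$\alpha=\sqrt{\sigma(I_m)},\qquad\gamma=\theta=\frac\varepsilon2,\qquad t(\delta)=\frac1{\alpha^2\gamma}.\tag{17}$$

Let $R_\delta=u(t(\delta))$, where $u$ is any solution of (3), (4), (17) with arbitrary fixed initial values $u(0),\dots,u'''(0)$. If $U_\delta$ is empty or no solution exists, put $R_\delta=0$. We will see that this does not happen for small $\delta$.

**Theorem 2.** *Suppose that*

*1) $H=\mathbb R^n$ and $U_0$ is a polyhedron, possibly all of $\mathbb R^n$;*

*2) the constraints satisfy (5) and the approximations satisfy (2);*

*3) the positive constants $\beta_k$ satisfy (7).*

*Let $\Delta=\max_{z\in X}\operatorname{dist}(z,U)$. Then $\Delta\to0$ as $\delta\to0$, uniformly over the approximations, and for all sufficiently small $\delta$*

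$$I_m=I^=,\qquad c(\sqrt\delta+\Delta)\le\alpha^2\le C(\sqrt\delta+\Delta),\tag{18}$$

$$\|R_\delta-u_*\|^2\le C\big(\alpha+\rho(\alpha,0)\big).\tag{19}$$

*The constants $c,C>0$ and the threshold for $\delta$ do not depend on the approximations, and $R_\delta$ is regularizing. If $J$ and all $g_i$ are real analytic, then $\|R_\delta-u_*\|=O(\delta^q)$ for some $q>0$ depending on the problem.*

The rule thus adapts to the degeneracy of the problem. Under Slater's condition it gives $\alpha=\delta^{1/4}$ for small $\delta$. For the constraint $u^2\le0$ on the line, $\alpha$ is of order $\delta^{1/8}$. For a strictly convex constraint equal to $e^{-1/u^2}$ near zero, it is of order $(\ln(1/\delta))^{-1/4}$.

**Proof.** Throughout, $\delta$ is small and the constants may depend on the problem.

*Step 1: the set $X$.* Let $\bar u$ be the point of $U$ of least norm. On the ball $\|z\|\le\|\bar u\|+1$ we have $|g_{i\delta}-g_i|\le\varepsilon$. Hence $\bar u\in U_\delta$, the set $X$ lies in this ball, and $g_i\le3\varepsilon$ on $X$. By compactness, $\Delta\to0$ uniformly over the approximations. The point of $U_\delta$ of least norm belongs to $X$, so its norm is at least $\|\bar u\|-\Delta$. Consequently

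$$X\supset\{z\in U_0:\ \|z-\bar u\|\le\tfrac12,\ g_i(z)\le\varepsilon,\ i=1,\dots,m\}.$$

Averaging suitable points of $U$, we find $u_c\in U$ with $g_k(u_c)<0$ for all $k\notin I^=$. Moving it towards $\bar u$, we may assume that $\|u_c-\bar u\|\le\frac12$. Then $u_c\in X$, so $s_k\ge c$ for $k\notin I^=$.

*Step 2: the use of faithful convexity.* For $i\in I^=$ introduce the seminorm

$$p_i(h)=\max_{\|v\|\le1}|\langle g_i'(v)-g_i'(0),h\rangle|$$

and its kernel $H_i$. For $h\ne0$ the following are equivalent:

(a) $h\in H_i$;

(b) $g_i$ is affine on some nondegenerate segment parallel to $h$;

(c) $\langle g_i'(v),h\rangle$ does not depend on $v\in H$.

Indeed, (a) gives (b) on taking $v=sh$ with small $s$, and (c) clearly gives (a). If (b) holds, then by (5) $g_i$ is affine on a line $x+\mathbb Rh$. The inequality $g_i(x+sh)\ge g_i(v)+\langle g'_i(v),x+sh-v\rangle$ holds for all real $s$, so the two sides have equal slopes. This is (c).

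Since $g_i$ vanishes on $U$, (b) shows that $U-U\subset H_i$. Hence $p_i(z-z')\le C\Delta$ for $z,z'\in X$, and (2) gives $w_i\le C(\Delta+\delta)$. Therefore

$$\sigma(I^=)\le C(\varepsilon+\Delta)\to0.$$

As $s_k\ge c$ for $k\notin I^=$, induction shows that $I_j\subset I^=$ for all $j$.

*Step 3: approximation by polyhedra.* For $I\subset I^=$ put

$$Q_I=\{z\in U_0:\ z-\bar u\in H_i,\ \langle g_i'(\bar u),z-\bar u\rangle\le0,\ i\in I\}.$$

By (c), $g_i(z)=\langle g_i'(\bar u),z-\bar u\rangle$ on $\bar u+H_i$. Thus $Q_I$ is a polyhedron containing $U$, and $g_i\le0$ on $Q_I$ for $i\in I$.

Let $z\in X\cup B(\varepsilon)$ and $i\in I$. We claim that $p_i(z-\bar u)\le C(w_i+\delta)$. For $z\in X$ this follows from (2), because $\bar u\in X$. For $z\in B(\varepsilon)$ it follows by homogeneity, because Step 1 gives

$$\bar u+\frac{z-\bar u}{2(1+\|u_*-\bar u\|)}\in X.$$

In finite dimension $\operatorname{dist}(h,H_i)\le Cp_i(h)$. Also $\langle g_i'(\bar u),z-\bar u\rangle\le g_i(z)\le3\varepsilon$. By Hoffman's theorem [4], the distance to the solution set of a consistent finite linear system is at most a constant times the residual. So the projection $z_I$ of $z$ onto $Q_I$ satisfies

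$$\|z-z_I\|\le C\sigma(I),\qquad g_k(z_I)\le C\sigma(I),\quad k=1,\dots,m.\tag{20}$$

The second inequality follows from the first, since the $g_k$ are Lipschitz on bounded sets.

*Step 4: identification of $I^=$.* Let $I$ be a proper subset of $I^=$. The system $g_k<0$, $k\notin I$, has no solution in $Q_I$. A solution would belong to $U$, where $g_k=0$ for $k\in I^=\setminus I$. By the convex theorem of the alternative ([6], Theorem 21.1), there are $\lambda_k\ge0$, not all zero, such that

$$\sum_{k\notin I}\lambda_kg_k\ge0\quad\text{on }Q_I.$$

These numbers do not depend on $\delta$. Take $i\notin I$ with $\lambda_i>0$. For $z\in X$, (20) gives $g_i(z_I)\ge-C\sigma(I)$, and then $|g_i(z)|\le C\sigma(I)$. Since $\sigma(I)\to0$,

$$s_i\le C\sigma(I)\le\sqrt{\sigma(I)}.$$

There are finitely many sets $I$, so for small $\delta$ the sets $I_j$ increase strictly until they reach $I^=$. Hence $I_m=I^=$.

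*Step 5: the distance to $U$.* Apply (20) with $I=I^=$, so that $\sigma(I)=\alpha^2$. Let $\tau=C_1\alpha^2$, with a sufficiently large constant $C_1$. For small $\delta$ we have $\tau\le1$, and the point $(1-\tau)z_I+\tau u_c$ lies in $Q_I$ and satisfies $g_k\le0$ for $k\notin I$. It therefore belongs to $U$. Thus

$$\operatorname{dist}(z,U)\le C\alpha^2,\qquad z\in X\cup B(\varepsilon).$$

Together with Step 2 and $\varepsilon\le\alpha^2$, this proves (18). The projection onto $U$ maps $B(\varepsilon)$ into $B(0)$, so we also obtain

$$\rho(\alpha,\varepsilon)\le\rho(\alpha,0)+C\alpha.$$

*Step 6: the trajectory.* As $\delta/\theta=2\varepsilon\to0$, the strict inequality (13) holds for all $u$. By (16), the right-hand side of (3) grows at most linearly.

It is also continuous. By (13), each point of $U(u)$ is a limit of points of $U_0$ satisfying the inequalities in (4) strictly. Such points belong to $U(\tilde u)$ for $\tilde u$ near $u$. We can therefore pass to the limit in the variational inequality for the projection. Peano's theorem now gives a solution on $[0,\infty)$.

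We have $\theta+\alpha\gamma\le\varepsilon$ and $\delta/\alpha\le\alpha^3$, so $\mu\le\rho(\alpha,0)+C\alpha$. This tends to zero by (6), because $\omega(0)=0$. Hence (8) applies on $[0,t(\delta)]$, with exponential factor $e^{-c/\alpha}\le C\alpha$. This proves (19) and the regularizing property.

*Step 7: analytic data.* Łojasiewicz's inequality ([2], Theorem 6.4) states that $|f_2|\le C|f_1|^r$ for some $r>0$, if $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$.

Applied to $\max\{0,g_1,\dots,g_m\}$ and $\operatorname{dist}(\cdot,U)$ on the part of $U_0$ in the ball of Step 1, it gives $\Delta\le C\varepsilon^{r_1}$. On $B(0)$ it gives $\operatorname{dist}(z,U_*)\le C(J(z)-J_*)^{r_2}$.

Only points with $J(z)-J_*\le\alpha\|u_*\|$ contribute positive values to $\rho(\alpha,0)$, and $-\langle u_*,z-u_*\rangle\le\|u_*\|\operatorname{dist}(z,U_*)$. So $\rho(\alpha,0)\le C\alpha^{r_2}$, and the power rate follows from (18), (19). ∎

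## 4. THE NECESSITY OF THE CONDITIONS

Call a class $\mathcal G$ of convex functions on $\mathbb R^n$ with Lipschitz gradients *admissible* if, together with any $f$, it contains all functions

$$\sum_{k=1}^\infty a_k\big(f(A_ku+b_k)+l_k(u)\big),\qquad a_k\ge0,\quad\sum_{k=1}^\infty a_k<\infty.\tag{21}$$

Here $A_k$, $b_k$, $l_k$ are bounded sequences of matrices, vectors and affine functions.

Among convex functions with Lipschitz gradients, the quadratic, the infinitely differentiable and the faithfully convex ones each form an admissible class. For the last class, note that if a sum of convex functions is affine on a segment, so is each term.

**Theorem 3.** *Let $n\ge2$ and let $\mathcal G$ be admissible. The following are equivalent:*

*1) for every polyhedron $U_0\subset\mathbb R^n$ and every $m$, the problems (1) with $g_1,\dots,g_m\in\mathcal G$ admit a regularizing operator;*

*2) all functions of $\mathcal G$ are faithfully convex.*

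*If 2) fails, no regularizing operator exists even for a square $U_0$, a fixed linear objective and $m=1$. This remains true if the normal solution is replaced by any other selection from $U_*$.*

In particular, infinite differentiability of the constraints does not suffice. We use the following lemma, in which $R_\delta(g)$ denotes the value of an arbitrary operator on the data $(g,J',g')$, with $J$ and $U_0$ fixed.

**Lemma.** *Let $f_k$ be convex functions with $M$-Lipschitz gradients such that $|f_k(u)|\le M(1+\|u\|^2)$ and $\|f_k'(u)\|\le M(1+\|u\|)$. Suppose there are points $z_N$ such that, for every $N$ and all $a_1,\dots,a_N>0$,*

$$\lim_{\delta\to0}R_\delta(g^N)=z_N,\qquad g^N=\sum_{k=1}^Na_kf_k.$$

*Then there are a summable positive sequence $(a_k)$ and numbers $\delta_N\to0$ such that $g^N$ approximates $g^\infty=\sum_{k=1}^\infty a_kf_k$ with accuracy $\delta_N$ in the sense of (2), and $\|R_{\delta_N}(g^N)-z_N\|<1/N$.*

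**Proof.** Put $a_1=\delta_0=1$. Given $a_1,\dots,a_N$, choose a positive $\delta_N\le\delta_{N-1}/2$ for which the last inequality holds, and set $a_{N+1}=\delta_N/(2M)$. Then $M\sum_{k>N}a_k\le\delta_N$. ∎

**Proof of Theorem 3.** Theorem 2 shows that 2) implies 1).

Suppose that $f\in\mathcal G$ is affine on a segment but not on the line containing it. Restrict $f$ to that line and subtract the corresponding affine function. After an affine change of the variable, we get a convex function $\varphi\ge0$ which vanishes on $[-2,0]$ and is positive on $(0,\infty)$. Write $u=(x_1,\dots,x_n)$ and take

$$U_0=[-1,1]^2\times\{0\}^{n-2},\qquad J(u)=-x_2,\qquad f_k(u)=\varphi\big(x_2-4^{-k}(2+(-1)^kx_1)\big).$$

The $f_k$ satisfy the bounds of the Lemma, and $g^N,g^\infty\in\mathcal G$.

On $U_0$, the equality $f_k=0$ means that $x_2\le4^{-k}(2+(-1)^kx_1)$, and these upper bounds decrease with $k$. So the problem with the constraint $g^N\le0$ has the unique solution

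$$z_N=((-1)^N,\ 3\cdot4^{-N},\ 0,\dots,0).$$

A regularizing operator, for any selection of solutions, would satisfy the hypothesis of the Lemma. The problem with the constraint $g^\infty\le0$ is solvable, so the points $R_{\delta_N}(g^N)$ would have to converge. They do not, because $(z_N)$ does not converge. ∎

Next we show that the remaining features of Theorem 2 cannot be omitted.

**Theorem 4.**

*1) For $U_0=H=\ell_2$, there is no regularizing operator on the uniquely solvable problems with a convex quadratic objective and one convex quadratic constraint.*

*2) For a certain convex compact set $U_0\subset\mathbb R^4$, there is no regularizing operator on the problems with a linear objective and one affine constraint.*

*3) Let (7) hold and fix the initial values. Let positive $\alpha,\gamma,\theta$ and $t(\delta)$ be chosen independently of the approximations, in one of two ways:*

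- *$\alpha,\gamma,\theta$ are continuous functions of $t$ tending to zero, $\int_0^\infty\gamma\,dt=\infty$, and $t(\delta)\to\infty$ as $\delta\to0$;*
- *$\alpha,\gamma,\theta$ depend only on $\delta$ and tend to zero with it, and $\gamma\,t(\delta)\to\infty$.*

*Then $R_\delta=u(t(\delta))$ fails to be regularizing on some problem in $\mathbb R^2$ with a rectangle $U_0$ and one faithfully convex constraint.*

**Proof.** 1) For $u=(x_1,x_2,\dots)$ put

$$J(u)=\sum_{k=1}^\infty2^{-k}(x_1+\dots+x_k-1)^2,\qquad f_k(u)=x_k^2.$$

The constraint $g^N\le0$ means that $x_1=\dots=x_N=0$, and the unique solution is the basis vector $z_N=e_{N+1}$. The constraint $g^\infty\le0$ gives $U=\{0\}$. For a regularizing operator the Lemma would yield $\|R_{\delta_N}(g^N)\|\to1$, a contradiction.

2) Let $U_0$ be the convex hull of the compact set consisting of the points

$$(\cos\tau,\sin\tau,s,0),\quad \tau\in\mathbb R,\ |s|\le1,\qquad z_k=(\cos k,\sin k,(-1)^k,1/k),\quad k\ge1.$$

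Take $J(u)=-x_4$ and $g_\tau(u)=1-x_1\cos\tau-x_2\sin\tau$. All these problems are solvable, and for $\tau=k$ the unique solution is $z_k$.

Suppose that $R_\delta$ is regularizing. Both the even and the odd positive integers are dense modulo $2\pi$. We can therefore choose successively integers $k_j$ of alternating parity and positive numbers $\delta_j\le\delta_{j-1}/2$ such that

$$\|R_{\delta_j}(g_{k_j})-z_{k_j}\|<\tfrac12,\qquad|e^{ik_{j+1}}-e^{ik_j}|\le\delta_j/2.$$

Then $e^{ik_j}\to e^{i\tau}$ for some $\tau$, and $g_{k_j}$ approximates $g_\tau$ with accuracy $\delta_j$. But the third coordinates of $R_{\delta_j}(g_{k_j})$ have no limit, a contradiction.

3) Let $\Phi(r)=r$ for $r\ge1$ and $\Phi(r)=(1+r^2)/2$ for $0\le r\le1$. Take $U_0=[0,1]\times[-1,1]$ and

$$J(u)=\Phi\Big(\sqrt{(1+x_1)^2+x_2^2}\Big)-x_1-x_2,\qquad f_k(u)=\big(\max\{0,|x_2|-1/k\}\big)^2.$$

The function $J$ is convex with Lipschitz gradient. On $U_0$ it decreases strictly in $x_2$, and also in $x_1$ when $x_2\ne0$. Hence the problem with the constraint $g^N\le0$ has the unique solution $z_N=(1,1/N)$.

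We verify the hypothesis of the Lemma. For the exact data $g^N$, the point $z_N$ satisfies the inequality in (4) strictly, so trajectories exist as in Step 6 above. Use (12), (14), (15) with $z=z_N$ and zero error. Since $y$ stays in the compact set $U_0$, small $\alpha,\gamma,\theta$ give

$$V'\le-\tfrac12W-\gamma\big(J(y)-J(z_N)-C\alpha\big),\qquad g^N(y)\le C(\theta+W).$$

Fix $\eta>0$. By (11), compactness and the uniqueness of $z_N$, there is $\nu>0$ such that

$$V\ge\eta,\quad W\le\nu,\quad\theta\le\nu\qquad\Longrightarrow\qquad J(y)-J(z_N)\ge\nu.$$

If instead $W>\nu$, then $V'\le-\nu/2+C\gamma$. Thus, once the parameters are small, $V'\le-\nu\gamma/2$ whenever $V\ge\eta$. For either choice of parameters it follows that $V(t(\delta))\le\eta$ for small $\delta$. Therefore $R_\delta(g^N)\to z_N$.

The Lemma now gives a constraint $g^\infty$ and approximations with $R_{\delta_N}(g^N)\to(1,0)$. The function $g^\infty$ is a strictly convex function of $x_2$ alone, so it is faithfully convex. For this constraint $U=U_*=[0,1]\times\{0\}$, and $u_*=(0,0)\ne(1,0)$. ∎

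## 5. CONCLUSION

For problems (1) in $\mathbb R^n$ with polyhedral $U_0$, strict feasibility is needed only for the constraints which are not faithfully convex. Under this condition the error of the feasible set can be estimated from the data, and the method (3), (4) with the rule (17) recovers the normal solution. For $n\ge2$, no method can do this on a larger admissible class of constraints, and the a priori parameter choices of Theorem 4 are insufficient even on this one. The rule requires global maximization over compact sets. We make no claim about its computational cost or about the optimality of the rate (19).
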